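# The Exponential Complexity of Kernel and Polynomial-Feature Surrogates for Hamilton–Jacobi Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods and polynomial expansions are the classical alternatives to neural operators, and they match them on many benchmarks. We ask whether some standard partial differential equation forces them to lose by more than a polynomial factor, even when the kernel itself is learned. Our first contribution is to show that the equation $\partial_tU+\frac12|\nabla U|^2=0$ does so. For $C^s$ initial data in $d$ dimensions, once characteristics can focus, accuracy $\epsilon$ requires $\exp(\epsilon^{-d/(2s)+o(1)})$ terms. The bound covers every sum of continuous functions of a bounded number of bounded-degree polynomial features, with no restriction on coefficients. In particular, it covers kernel machines with learned profiles, metrics and centres. It holds in mean square for one fixed input distribution, and an exponential bound follows for the inviscid Burgers equation. The proof makes the shifted partial derivative method of algebraic complexity stable under $L^2$ errors. Our second contribution is to show that the exponent $d/(2s)$ is attained by the Gaussian kernel, while ReLU networks with two hidden layers need only algebraic size.

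## 1. Introduction

This paper compares the cost of kernel-based and neural surrogates for a single, explicit solution operator. We prove an exponential lower bound for a class containing the usual kernel and polynomial methods, and we then show that its exponent is exact. Subsection 1.1 describes the question, the known results and our contributions. Subsection 1.2 outlines the remaining sections.

### 1.1. Context and Literature Review

Operators between function spaces can be approximated by neural networks, by polynomial expansions, or by kernel machines; see [21] for a survey. Batlle, Darcy, Hosseini and Owhadi [2] found that simple kernels are competitive with neural operators on standard benchmarks. A numerical comparison with polynomial surrogates appears in [23].

The positive theory likewise finds little difference between these methods. For holomorphic operators, polynomial surrogates achieve the algebraic rates proved for deep networks [10]. For operators of Barron type, one hidden layer already gives algebraic rates [4, 13]. This leaves the following question.

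> Is there a standard PDE whose solution operator has neural surrogates of algebraic size, but no kernel machine of algebraic size, however its profile, metric and centres are chosen?

To our knowledge, the available lower bounds do not answer it. They fall into three groups.

*Bounds in operator learning.* The exponential bounds in [14, 16] concern worst-case operators of finite smoothness, which are hard for deep networks too. The bounds in [15] concern specific equations, including the Burgers equation, but they are algebraic and arise from linear reconstruction of the output.

*Bounds for fixed kernels.* Dimension arguments [1, 11] show that a feature space chosen in advance fails on some member of a large family of targets. They do not apply to a single target, or to methods which fit the metric to the data, such as recursive feature machines [18]. The parity bound in [3] concerns one target, but it uses Gaussians with a common isotropic width and centres on the Boolean cube.

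*Bounds for one hidden layer.* Depth separation results [6, 8, 20] treat units which depend on the input through a linear form. A unit of a kernel machine depends on a quadratic form, and this is a real increase in power: the hard functions of [6, 8] are themselves functions of one quadratic form. Closest to our finite-dimensional result is the work of Safran, Reichman and Valiant [20] on the maximum of $n$ numbers. Under the uniform distribution, and for exponentially bounded weights, they show that accuracy $n^{-O(\ell)}$ requires width $n^\ell$.

Our first contribution, Theorem 3.4, answers the question affirmatively. It allows units which are arbitrary continuous functions of polynomial features, and it places no bound on the coefficients. The latter point matters for kernel methods. Nearly flat kernels owe their approximation power to cancellation between very large coefficients [7], and our own upper bound uses this effect.

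The main new tool is Proposition 3.1. Kayal [12] introduced shifted partial derivatives to prove lower bounds for *exact* representations as sums of powers of low-degree polynomials. We turn this dimension count into an inequality which is stable in $L^2$. We combine it with Markov's inequality, as Nisan and Szegedy [17] did for the OR function. The passage from a trace norm to the decay of high-order coefficients follows the scheme of Razborov [19] and Sherstov [22]. To reach function spaces, we embed rescaled cubes of growing dimension and superpose the resulting hard instances, a technique used by Lanthaler and Stuart [16].

Our second contribution, Theorem 4.1, gives upper bounds. They determine the exponent in the complexity of kernel machines, polynomial surrogates and one-hidden-layer networks, and they separate all three from networks with two hidden layers.

### 1.2. Organization

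Section 2 fixes the equation and the class of surrogates. Section 3 presents the lower bound, first in finite dimensions and then for operators, and applies it to concrete methods. Section 4 presents the upper bounds, and Section 5 concludes. Detailed proofs are in Appendices A and B.

## 2. The Hamilton–Jacobi Equation and Its Surrogates

### 2.1. The Solution Operator

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We consider
$$
\partial_tU+\tfrac12|\nabla U|^2=0,\qquad U(\cdot,0)=u,\qquad\text{on }\mathbb T^d. \tag{HJ}
$$
Its viscosity solution is given by the Hopf–Lax formula [9], which we take as the definition of the solution operator:
$$
\mathcal S_tu(x)=\min_{y\in\mathbb R^d}\Big\{u(y)+\frac{|x-y|^2}{2t}\Big\}.
$$
Equivalently, one may minimize over $y\in\mathbb T^d$ with the periodic distance. Hence $\mathcal S_tu$ is Lipschitz with constant $\pi\sqrt d/t$, and $\|\mathcal S_tu\|_\infty\le\|u\|_\infty$. For $d=1$ and Lipschitz $u$, the function $\partial_x\mathcal S_tu$ is the entropy solution of the Burgers equation $\partial_tv+\partial_x(v^2/2)=0$ with initial value $u'$ [9].

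For $s>0$, let $\|u\|_{C^s}$ be the largest of the sup norms of the partial derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of top order. The input set is
$$
K_s=\{u\in C^s(\mathbb T^d):\|u\|_{C^s}\le1\}.
$$
Logarithms are natural. Unless stated otherwise, $c,C>0$ depend only on $d,s,t$ and may change from line to line.

### 2.2. Surrogates of Polynomial-Feature Type

A real function on a vector space is a *polynomial of degree at most $k$* if its restriction to every finite-dimensional affine subspace is a polynomial of total degree at most $k$.

**Definition 2.1.** Let $\mathcal X,\mathcal Y$ be Banach spaces and let $m,k,r\ge1$ be integers. A map $G:\mathcal X\to\mathcal Y$ is a *surrogate of type $(m,k,r)$* if
$$
G(u)=\sum_{i=1}^m g_i\big(p_{i1}(u),\dots,p_{ir}(u)\big), \tag{2.1}
$$
where each $p_{il}$ is a polynomial of degree at most $k$ and each $g_i:\mathbb R^r\to\mathcal Y$ is continuous. It is *scalar* if $\mathcal Y=\mathbb R$.

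Nothing is charged for encoding the input, for evaluating the polynomials, or for representing the $g_i$. The type is preserved by affine changes of the input and by continuous affine maps of the output.

## 3. The Exponential Lower Bound

Subsection 3.1 treats the maximum function in finite dimensions. Subsection 3.2 transfers the result to (HJ), and Subsection 3.3 gives examples.

### 3.1. Polynomial Features in Finite Dimensions

Integrals and $L^2$ norms on tori use the uniform probability measure. We write
$$
B(R)=\{\xi\in\mathbb Z^n:|\xi|_1\le R\},\qquad q=\lceil\log(2n)\rceil .
$$

**Proposition 3.1 (Stable shifted derivative bound).** Let $n\ge4$ and let $N\ge2kq^3$ be an integer. Let
$$
g=\sum_{i=1}^mg_i(p_{i1},\dots,p_{ir}):\mathbb T^n\to\mathbb R,
$$
where the $g_i$ are continuous and the $p_{il}$ are real trigonometric polynomials with frequencies in $B(k)$. For a real $h\in L^2(\mathbb T)$ with mean zero and $S\subset\{1,\dots,n\}$, put
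$$
c_S(g)=\int_{\mathbb T^n}g(\theta)\prod_{i\in S}h(N\theta_i)\,d\theta .
$$
Then, for $1\le j\le n$,
$$
\sum_{|S|=j}|c_S(g)|\le\sqrt{2m(q+1)^r}\,\big(8\|h\|_2\big)^j\,\|g\|_2. \tag{3.1}
$$

For an arbitrary $g$, Bessel's inequality gives the bound $\binom nj^{1/2}\|h\|_2^j\|g\|_2$. The proposition replaces the binomial coefficient by essentially $64^jm$. Only the norm of the whole sum $g$ appears, so cancellation between its terms cannot help. The proof is in Appendix A.1.

**Proposition 3.2 (The maximum function).** There are absolute constants $c_0,n_0>0$ with the following property. For $n\ge n_0$, $k\ge1$ and $N=2kq^3$, there is a probability measure $\nu_{n,k}$ on $[0,1]^{nN}$ such that every scalar surrogate $G$ of type $(m,k,r)$ on $\mathbb R^{nN}$ with
$$
\big\|G(x)-\max_lx_l\big\|_{L^2(\nu_{n,k})}\le c_0N^{-2}
$$
satisfies $\log m+r\log(q+1)\ge c_0\sqrt n$.

For fixed $k$, the required accuracy is only inverse polylogarithmic in the dimension. The proof is in Appendix A.2.

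### 3.2. Main Theorem

When an open set of characteristics meets at one point, the solution at that point computes a maximum.

**Lemma 3.3 (Focusing cubes).** There is $t_*=t_*(d,s)<\infty$, with $t_*=0$ if $s<2$, such that the following holds for $t>t_*$. For every $M\ge1$ there is an affine map $x\mapsto u_x$ from $[0,1]^M$ into $K_s$ with
$$
\mathcal S_tu_x(0)=C_*-c_*M^{-s/d}\max_lx_l,\qquad \mathcal S_tu_x(\pi,\dots,\pi)=0 .
$$
The constants $c_*,C_*>0$ depend only on $d,s,t$.

The proof is in Appendix A.3.

**Theorem 3.4 (Exponential complexity).** Let $d\ge1$, $s>0$ and $t>t_*(d,s)$. There are a probability measure $\mu$ on $K_s$ and constants $c,\bar\epsilon>0$, all depending only on $d,s,t$, with the following property. If a scalar surrogate $G$ of type $(m,k,r)$ satisfies
$$
\Big(\int|G(u)-\mathcal S_tu(0)|^2\,d\mu(u)\Big)^{1/2}\le\epsilon\le\bar\epsilon,
$$
then
$$
\log m+r\log\log(1/\epsilon)\ \ge\ \frac{c\,\epsilon^{-d/(2s)}}{\big(k\log^4(1/\epsilon)\big)^{1/2+d/s}}. \tag{3.2}
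$$
In particular, (3.2) holds for every $C(\mathbb T^d)$-valued surrogate which approximates $\mathcal S_t$ to accuracy $\epsilon$, either uniformly on $K_s$ or in $L^2(\mu;C(\mathbb T^d))$.

**Corollary 3.5 (Burgers equation).** Let $s>0$ and $t>t_*(1,s+1)$. Let $\mathcal B_t$ be the entropy solution operator of the Burgers equation. There is a probability measure $\mu'$ on $\{u':u\in K_{s+1}\}\subset K_s$ such that, for small $\epsilon$, every surrogate of type $(m,k,r)$ within $\epsilon$ of $\mathcal B_t$ in $L^2(\mu';L^1(\mathbb T))$ satisfies (3.2) with $(d,s)$ replaced by $(1,s+1)$.

*Proof of Theorem 3.4 (Sketch).* Restrict $G$ to the cube of Lemma 3.3 with $M=nN$. This gives an approximation of the maximum with error of order $\epsilon(nN)^{s/d}$. Proposition 3.2 applies as long as this error is at most $c_0N^{-2}$. We may therefore take $n$ of order $\epsilon^{-d/s}$, up to powers of $k$ and $\log(1/\epsilon)$. A weighted sum of the embedded measures $\nu_{n,k}$ serves for all $\epsilon$ and $k$ at once. Appendix A.4 gives the full proofs of the theorem and the corollary. ∎

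**Remark 3.6.** The bound remains exponential in a power of $1/\epsilon$ when $k$ and $r$ grow like a sufficiently small power of $1/\epsilon$. Some restriction on $k$ is necessary, because Appendix B.1 approximates $u\mapsto\mathcal S_tu(0)$ by one polynomial of degree $\epsilon^{-C}$.

### 3.3. Examples of Surrogates of Polynomial-Feature Type

In these examples the output functions $\tau_i,\tau_\alpha\in\mathcal Y$ are arbitrary.

**Kernel machines.** Consider
$$
G(u)=\sum_{i=1}^m\kappa_i\big(Q_i(u-u_i)\big)\,\tau_i, \tag{3.3}
$$
with continuous profiles $\kappa_i$, quadratic forms $Q_i$ and centres $u_i$. This has type $(m,2,1)$. It includes Gaussian, Matérn and rational quadratic kernels with any linear encoder and decoder [2], learned Mahalanobis metrics [18], and radial basis networks with a different metric at each centre. Rotation-invariant kernels, such as fully connected neural tangent kernels of any depth, depend only on $\|u\|^2$ and $\langle u,u_i\rangle$ once $u_i$ is fixed. They give type $(m,2,2)$.

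**Polynomial surrogates.** For a linear encoder $\mathcal E$ and a finite downward closed set $\Lambda$ of multi-indices, consider
$$
G(u)=\sum_{\alpha\in\Lambda}(\mathcal Eu)^\alpha\,\tau_\alpha,\qquad m=|\Lambda|. \tag{3.4}
$$
If some $\alpha\in\Lambda$ has $r$ nonzero entries, then $|\Lambda|\ge2^r$. Thus $G$ has type $(m,1,\lceil\log_2(2m)\rceil)$, whatever its degree.

**One hidden layer.** For linear functionals $\ell_i$ and continuous $g_i$, the map
$$
G(u)=\sum_{i=1}^mg_i(\ell_i(u))\,\tau_i \tag{3.5}
$$
has type $(m,1,1)$. This includes the operator networks of Chen and Chen [5] and random Fourier features.

**One non-polynomial layer.** Consider a network in which one hidden layer, of width $w$, has arbitrary continuous activations. Suppose that the preceding layers compute polynomials of degree at most $k$, and that the following layers compute a polynomial of degree at most $r$. Expanding the latter gives type $((w+1)^r,k,r)$. For bounded $k$ and $r$, the width $w$ must therefore be exponential, however wide the other layers are.

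## 4. Upper Complexity Bounds

### 4.1. The Exact Exponent

**Theorem 4.1 (Approximation estimates).** Let $d\ge1$, $s>0$, $t>0$ and $0<\epsilon<1/2$. Accuracy
$$
\sup_{u\in K_s}\|G(u)-\mathcal S_tu\|_\infty\le\epsilon
$$
is achieved by each of the following.

1. A surrogate of any one of the forms (3.3), (3.4), (3.5), with
$$
\log m\le C\epsilon^{-d/(2s)}\log^2(1/\epsilon).
$$
In (3.3) one may use a single Gaussian kernel $e^{-\gamma|\mathcal Eu-\mathcal Eu_i|^2}$, where $\mathcal E$ evaluates at finitely many points and the centres lie in $K_s$.

2. A ReLU network with two hidden layers and at most $\epsilon^{-C}$ weights, with point evaluations as encoder and a linear decoder.

The proof is in Appendix B. Combining it with Theorem 3.4 and Subsection 3.3 gives the following.

**Corollary 4.2.** Let $t>t_*(d,s)$. For any one of the families (3.3), (3.4), (3.5), let $m(\epsilon)$ be the least number of terms which achieves accuracy $\epsilon$, either uniformly on $K_s$ or in $L^2(\mu;C(\mathbb T^d))$. Then
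$$
\lim_{\epsilon\to0}\frac{\log\log m(\epsilon)}{\log(1/\epsilon)}=\frac d{2s}.
$$

**Remark 4.3 (Sample size).** Kernel regression on $m$ training pairs returns an expansion with at most $m$ centres. For the kernels in Subsection 3.3, its error is therefore at least $(\log m)^{-2s/d-o(1)}$. This holds for every training set, including noiseless and actively chosen ones, and for every rule used to select the kernel and the regularization.

### 4.2. Before Characteristics Cross

Lanthaler and Stuart [16] used characteristics to obtain algebraic complexity for classical solutions of Hamilton–Jacobi equations. In that regime Definition 2.1 also permits algebraic size. Thus the condition on $t$ in Theorem 3.4 cannot be dropped for $s>2$.

**Proposition 4.4.** If $s>2$, $0<t<1/d$ and $0<\epsilon<1/2$, then $\mathcal S_t$ is approximated uniformly on $K_s$ to accuracy $\epsilon$ by a surrogate with $m\le\epsilon^{-C}$, $k=1$ and $r=\binom{d+2}2$.

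*Proof.* Since $t\|D^2u\|\le td<1$, the function minimized in the Hopf–Lax formula is strictly convex. Moreover, $X(y)=y+t\nabla u(y)$ is a diffeomorphism of $\mathbb T^d$, and
$$
\mathcal S_tu(X(y))=u(y)+\tfrac t2|\nabla u(y)|^2 .
$$
For a standard periodic mollifier $\omega_\epsilon$, a change of variables gives
$$
(\omega_\epsilon*\mathcal S_tu)(x)=\int\omega_\epsilon(x-X(y))\Big(u(y)+\frac t2|\nabla u(y)|^2\Big)\det\big(I+tD^2u(y)\big)\,dy .
$$
The left side is within $C\epsilon$ of $\mathcal S_tu(x)$. The integrand is Hölder in $y$ with exponent $\min(1,s-2)$ and constant $C\epsilon^{-d-1}$. A Riemann sum with $\epsilon^{-C}$ nodes therefore has error at most $\epsilon$. Each summand is a continuous function of the values of $u$, $\nabla u$ and $D^2u$ at one node. Rescaling $\epsilon$ completes the proof. ∎

## 5. Conclusions

We have shown that a standard Hamilton–Jacobi solution operator separates neural operators exponentially from kernel machines, even when profiles, metrics and centres are learned. The exponent is exactly $d/(2s)$, and polynomial features of bounded degree do not improve it. Two layers of ReLU units reduce the size to a power of $1/\epsilon$.

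Several limitations remain. The measure $\mu$ is built around focusing initial data, and we make no claim for Gaussian inputs. Kernels built on non-polynomial feature maps, such as a trained ReLU encoder, are not covered. The results are asymptotic, with unoptimized constants, and the two bounds on $\log m$ differ by logarithmic factors. For the Burgers equation in $L^1$ we have not proved a matching upper bound.

## Appendix A. Proof of the Lower Bound

### A.1. Proof of Proposition 3.1

We first find a set of small frequencies which expands slowly under shifts.

**Lemma A.1.** Let $L=kq^2$ and $j\ge1$. There is an integer $R\ge0$ such that the set $B_L(R)=\{\beta\in B(R):|\beta|_\infty\le L\}$ satisfies
$$
|B(R+kqj)|\le2e^j|B_L(R)|.
$$

*Proof.* Put $\lambda=e^{-1/(kq)}$ and
$$
Z=\sum_{\xi\in\mathbb Z^n}\lambda^{|\xi|_1}=(1-\lambda)\sum_{R\ge0}\lambda^R|B(R)|.
$$
Under the probability distribution $\lambda^{|\xi|_1}/Z$, each coordinate satisfies
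$$
\mathbb P(|\xi_i|>L)=\frac{2\lambda^{L+1}}{1+\lambda}\le\lambda^L=e^{-q}\le\frac1{2n}.
$$
A union bound gives $(1-\lambda)\sum_R\lambda^R|B_L(R)|\ge Z/2$. Shifting the summation index gives
$$
(1-\lambda)\sum_{R\ge0}\lambda^R|B(R+kqj)|\le\lambda^{-kqj}Z=e^jZ .
$$
Hence $\sum_R\lambda^R\big(2e^j|B_L(R)|-|B(R+kqj)|\big)\ge0$, and some term is nonnegative. ∎

*Proof of Proposition 3.1.* Both sides of (3.1) are continuous under uniform convergence of $g$. By the Weierstrass theorem we may assume that the $g_i$ are polynomials, without changing $m,k,r$. Then $g$ is a trigonometric polynomial. Fix $j$, take $R$ from Lemma A.1, and write $\mathcal A=B_L(R)$.

**Step 1: (The matrix)** Let $e_\xi(\theta)=e^{\mathrm i\xi\cdot\theta}$. For sets $S,T$ of size $j$ and $\beta'\in\mathcal A$, define
$$
D_S=\prod_{i\in S}\Big(\frac{\partial_i}{\mathrm iN}\Big)^q,\qquad
\Lambda_{T,\beta'}(v)=\sum_{\substack{b\in\mathbb Z^n\\ \operatorname{supp}b=T}}\ \prod_{i\in T}\frac{\hat h(-b_i)}{b_i^q}\ \hat v(Nb+\beta').
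$$
The linear functional $\Lambda_{T,\beta'}$ acts on trigonometric polynomials $v$.

Let $\mathsf M$ be the square matrix with rows $(S,\beta)$ and columns $(T,\beta')$, where $\beta,\beta'\in\mathcal A$, and with entries $\Lambda_{T,\beta'}(e_\beta D_Sg)$. With $\omega=\beta'-\beta$, these entries are
$$
\mathsf M_{(S,\beta),(T,\beta')}=\sum_{\operatorname{supp}b=T}\ \prod_{i\in T}\frac{\hat h(-b_i)}{b_i^q}\ \prod_{i\in S}\Big(b_i+\frac{\omega_i}N\Big)^q\ \hat g(Nb+\omega). \tag{A.1}
$$
On the diagonal the powers of $b_i$ cancel. Since $\hat h(0)=0$, Parseval's identity gives
$$
\mathsf M_{(S,\beta),(S,\beta)}=c_S(g). \tag{A.2}
$$

**Step 2: (Rank)** Write $p_i=(p_{i1},\dots,p_{ir})$. Every partial derivative of order $qj$ of $g_i\circ p_i$ has the form
$$
\sum_{|\alpha|\le qj}\big((\partial^\alpha g_i)\circ p_i\big)\,w_\alpha,
$$
where $w_\alpha$ has frequencies in $B(kqj)$. This follows by induction: each differentiation either acts on $w_\alpha$, or raises $|\alpha|$ by one and multiplies $w_\alpha$ by a derivative of some $p_{il}$.

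All the functions $e_\beta D_Sg$ therefore lie in the span of
$$
\big((\partial^\alpha g_i)\circ p_i\big)\,e_\xi,\qquad i\le m,\quad|\alpha|\le qj,\quad\xi\in B(R+kqj).
$$
The rows of $\mathsf M$ are the images of the functions $e_\beta D_Sg$ under one linear map, so the dimension of this span bounds the rank. By the binomial theorem,
$$
\binom{qj+r}r\Big(\frac q{q+1}\Big)^{qj}\Big(\frac1{q+1}\Big)^r\le1 .
$$
Thus there are at most $e^j(q+1)^r$ indices $\alpha$. With Lemma A.1 we obtain
$$
\operatorname{rank}\mathsf M\le2m(q+1)^re^{2j}|\mathcal A|. \tag{A.3}
$$

**Step 3: (Frobenius norm)** We have $q\ge3$ and $|\omega_i|/N\le2L/N\le1/q$. Consider the factors in (A.1) other than the Fourier coefficients.

- An index $i\in S\cap T$ contributes at most $(1+1/q)^q\le e$ in modulus.
- An index $i\in T\setminus S$ contributes at most $1$.
- An index $i\in S\setminus T$ has $b_i=0$ and contributes at most $q^{-q}\le1/(2n)$.

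Also $\sum_{\operatorname{supp}b=T}\prod_{i\in T}|\hat h(-b_i)|^2=\|h\|_2^{2j}$. The Cauchy–Schwarz inequality therefore gives
$$
|\mathsf M_{(S,\beta),(T,\beta')}|^2\le e^{2j}(2n)^{-2|S\setminus T|}\,\|h\|_2^{2j}\sum_{\operatorname{supp}b=T}|\hat g(Nb+\beta'-\beta)|^2 .
$$
For fixed $T$,
$$
\sum_{|S|=j}(2n)^{-2|S\setminus T|}\le\sum_{l=0}^j\binom jl n^l(2n)^{-2l}=\Big(1+\frac1{4n}\Big)^j\le\Big(\frac{17}{16}\Big)^j .
$$
For fixed $\beta$, the map $(b,\beta')\mapsto Nb+\beta'-\beta$ is injective because $N>2L$. Summing over $S$, then over $(T,\beta')$, and finally over $\beta$, we find
$$
\|\mathsf M\|_F^2\le|\mathcal A|\Big(\frac{17e^2}{16}\Big)^j\|h\|_2^{2j}\,\|g\|_2^2. \tag{A.4}
$$

**Step 4: (Conclusion)** The sum of the moduli of the diagonal entries is at most the trace norm, which is at most $\sqrt{\operatorname{rank}\mathsf M}\,\|\mathsf M\|_F$. By (A.2)–(A.4),
$$
|\mathcal A|\sum_{|S|=j}|c_S(g)|\le|\mathcal A|\sqrt{2m(q+1)^r}\,\Big(\frac{17e^4}{16}\Big)^{j/2}\|h\|_2^j\,\|g\|_2 .
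$$
Since $17e^4/16<64$, this proves (3.1). ∎

### A.2. Proof of Proposition 3.2

**Step 1: (An oscillating restriction of the maximum)** Define $x:\mathbb T^n\to[0,1]^{nN}$ by
$$
x_{il}(\theta)=\tfrac12\big(1+\cos(\theta_i-2\pi l/N)\big),\qquad 1\le i\le n,\quad1\le l\le N .
$$
Let $\varphi_i\in(-\pi,\pi]$ be the representative of $N\theta_i$ modulo $2\pi$. Then
$$
f(\theta):=N^2\Big(1-\max_{i,l}x_{il}(\theta)\Big)=N^2\sin^2\Big(\frac{\min_i|\varphi_i|}{2N}\Big)\in[0,3].
$$
Each $x_{il}$ has frequencies in $B(1)$. Hence, if $G$ has type $(m,k,r)$, the function $g=N^2(1-G\circ x)$ satisfies the hypotheses of Proposition 3.1.

**Step 2: (Sensitivity)** Put $a=1/200$. On $(-\pi,\pi]$, let $h=1$ for $|\varphi|<a$, let $h=-1$ for $a\le|\varphi|<2a$, and let $h=0$ otherwise. Then $h$ has mean zero and $\|h\|_2^2=2a/\pi<1/256$.

For $z\in[-1,1]^n$, let $\rho_z$ be the probability measure on $\mathbb T^n$ with density $\prod_i(1+z_ih(N\theta_i))$. Under $\rho_z$, the $\varphi_i$ are independent with densities $1+z_ih$. Let $z^0=(-1,\dots,-1)$, and obtain $z^i$ by changing its $i$th entry to $+1$.

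Under $\rho_{z^0}$, all $|\varphi_l|\ge a$ almost surely. Move $\varphi_i$ towards zero by $a$ whenever $a\le|\varphi_i|<2a$. This produces the law of $\varphi$ under $\rho_{z^i}$ and never increases $f$. With probability $a/\pi$ the new value satisfies $|\varphi_i|\le a/2$. In that case $f$ decreases by at least
$$
N^2\Big(\sin^2\frac a{2N}-\sin^2\frac a{4N}\Big)=N^2\sin\frac{3a}{4N}\,\sin\frac a{4N}\ge\frac{a^2}{16}.
$$
With $\eta=a^3/(16\pi)$, we conclude that
$$
\int f\,d\rho_{z^0}-\int f\,d\rho_{z^i}\ge\eta,\qquad1\le i\le n. \tag{A.5}
$$

**Step 3: (The measure)** Let $D=\lfloor\sqrt{\eta n/32}\rfloor$, and take $n_0\ge4$ so large that $D\ge1$. Markov's inequality states that
$$
\max_{[-1,1]}|P'|\le D^2\max_{[-1,1]}|P|
$$
for real polynomials $P$ of degree at most $D$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[-1,1]$ such that
$$
0<\|\sigma\|\le D^2,\qquad P'(-1)=\int P\,d\sigma\quad\text{whenever }\deg P\le D .
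$$
Let $\bar\rho$ be the average of the four probability measures
$$
\rho_{(0,\dots,0)},\qquad\rho_{z^0},\qquad\frac1n\sum_{i=1}^n\rho_{z^i},\qquad\int\rho_{(w,\dots,w)}\,\frac{d|\sigma|(w)}{\|\sigma\|}.
$$
Define $\nu_{n,k}$ as the image of $\bar\rho$ under $x$.

**Step 4: (Conclusion)** Suppose that the error of $G$ is at most $\eta/(8N^2)$. Then $\|f-g\|_{L^2(\bar\rho)}\le\eta/8$. Under each of the four measures, $f-g$ consequently has $L^2$ norm at most $\eta/4$, and $g$ has $L^2$ norm at most $4$. Consider the polynomial
$$
P(w)=\int g\,d\rho_{(w,\dots,w)}=\sum_{j=0}^nw^j\sum_{|S|=j}c_S(g).
$$
The function $z\mapsto\int g\,d\rho_z$ is affine in each variable. Together with (A.5), this gives
$$
-P'(-1)=\frac12\sum_{i=1}^n\Big(\int g\,d\rho_{z^0}-\int g\,d\rho_{z^i}\Big)\ge\frac n2\Big(\eta-\frac\eta2\Big)=\frac{\eta n}4 .
$$
The bound under the fourth measure gives $|\int P\,d\sigma|\le4D^2\le\eta n/8$.

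The functional $Q\mapsto Q'(-1)-\int Q\,d\sigma$ vanishes on $w^j$ for $j\le D$. For $D<j\le n$, its value on $w^j$ has modulus at most $j+D^2\le2n$. Since $8\|h\|_2\le1/2$ and $\|g\|_2\le4$, Proposition 3.1 yields
$$
\frac{\eta n}8\le2n\sum_{j>D}\sum_{|S|=j}|c_S(g)|\le8n\sqrt{2m(q+1)^r}\;2^{-D}.
$$
Thus $m(q+1)^r\ge2^{-13}\eta^24^D$. The proposition follows for a sufficiently large $n_0$ and a sufficiently small $c_0\le\eta/8$. ∎

### A.3. Proof of Lemma 3.3

Choose a smooth function $\vartheta$ with $\vartheta(v)\ge\max(0,v)$ for all $v$ and with equality for $|v|\ge1/2$. A symmetric mollification of $\max(0,v)$ has these properties. For $0<\varrho\le1$, put
$$
u_*(y)=\frac{\varrho^2}t\,\vartheta\Big(1-\frac{|y|^2}{2\varrho^2}\Big).
$$
This function is supported in $|y|\le\sqrt3\varrho<\pi$, and we extend it periodically. Its $C^s$ norm is at most $C(d,s)\varrho^{2-s}/t$. We can therefore ensure $\|u_*\|_{C^s}\le1/2$. If $s<2$, take $\varrho$ small. If $s\ge2$, take $\varrho=1$ and $t>t_*:=2C(d,s)$.

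By construction,
$$
u_*(y)+\frac{|y|^2}{2t}\ge\frac{\varrho^2}t,\qquad\text{with equality for }|y|\le\varrho. \tag{A.6}
$$
Choose $M$ disjoint balls inside $\{|y|\le\varrho\}$, with centres $y_l$ and radius $\delta=cM^{-1/d}$. Let $\psi$ be smooth and supported in the open unit ball, with $0\le\psi\le\psi(0)=1$. Define, periodically,
$$
u_x(y)=u_*(y)-c_*M^{-s/d}\sum_{l=1}^Mx_l\,\psi\Big(\frac{y-y_l}\delta\Big).
$$
The supports are disjoint, so the sum has $C^s$ norm at most $C\delta^{-s}$. For sufficiently small $c_*\le\varrho^2/(2t)$, we have $u_x\in K_s$ and $u_x\ge0$ for all $x\in[0,1]^M$.

Outside $[-\pi,\pi]^d$ we have $u_x(y)+|y|^2/(2t)\ge\pi^2/(2t)>\varrho^2/t$. Inside this cube, (A.6) shows that the minimum equals $\varrho^2/t-c_*M^{-s/d}\max_lx_l$. This proves the first identity with $C_*=\varrho^2/t$. The second holds because $u_x\ge0$ and $u_x(\pi,\dots,\pi)=0$. ∎

### A.4. Proofs of Theorem 3.4 and Corollary 3.5

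*Proof of Theorem 3.4.* For $n=2^i\ge n_0$ and $k'=2^j$ with $j\ge0$, let $\mu_{ij}$ be the image of $\nu_{n,k'}$ under the map of Lemma 3.3. Here $M=nN$ and $N=2k'q^3$. Define
$$
\mu=\sum_{i,j}w_{ij}\,\mu_{ij},\qquad w_{ij}\propto(1+i)^{-2}(1+j)^{-2},\qquad\sum_{i,j}w_{ij}=1 .
$$
Let $G$ be as in the theorem. Put $\ell=\log(1/\epsilon)$ and choose $\bar\epsilon$ so that $\log\ell\ge1$. For a constant $c_1\le1$ to be fixed below, put
$$
\zeta=c_1\,\epsilon^{-d/s}(k\ell^4)^{-1-2d/s}.
$$
It suffices to show that $\log m+r\log\ell\ge c\sqrt\zeta$. If $\zeta<2n_0$, this holds for small $c$ because the left side is at least $1$.

Otherwise, choose $n=2^i\in(\zeta/2,\zeta]$ and $k'=2^j\in[k,2k)$. Since $\zeta\ge1$, both $n$ and $k$ are at most $\epsilon^{-d/s}$. Consequently
$$
q\le C\ell,\qquad N\le Ck\ell^3,\qquad w_{ij}^{-1/2}\le C\ell^2,
$$
with $C$ independent of $c_1$.

The function
$$
\tilde G(x)=c_*^{-1}(nN)^{s/d}\big(C_*-G(u_x)\big)
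$$
has type $(m,k',r)$. By Lemma 3.3 and the inequality $\mu\ge w_{ij}\mu_{ij}$,
$$
N^2\big\|\tilde G(x)-\max_lx_l\big\|_{L^2(\nu_{n,k'})}\le C\epsilon\,\ell^2\,n^{s/d}N^{2+s/d}\le Cc_1^{s/d}\,\ell^{-s/d}.
$$
Fix $c_1$ so that the right side is at most $c_0$. Proposition 3.2 now gives
$$
\log m+r\log(q+1)\ge c_0\sqrt{\zeta/2}.
$$
Since $\log(q+1)\le C\log\ell$, this proves (3.2). The assertion about $C(\mathbb T^d)$-valued surrogates follows by evaluating the output at $0$. ∎

*Proof of Corollary 3.5.* Take the measure $\mu$ just constructed, for dimension $1$ and smoothness $s+1$. Let $\mu'$ be its image under $u\mapsto u'$. By Lemma 3.3, $\mu$-almost every $u$ satisfies $\mathcal S_tu(-\pi)=0$. Integrating with respect to Lebesgue measure, we obtain
$$
\mathcal S_tu(0)=\int_{-\pi}^0\mathcal B_t(u')(y)\,dy .
$$
If $G$ is an $L^1$-valued surrogate of type $(m,k,r)$, then $u\mapsto\int_{-\pi}^0G(u')(y)\,dy$ is a scalar surrogate of the same type. Its error in $L^2(\mu)$ is at most $2\pi\epsilon$, and Theorem 3.4 applies. ∎

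## Appendix B. Proof of the Upper Bounds

In both parts it suffices to achieve error $C\epsilon$ and then rescale $\epsilon$.

### B.1. Proof of Theorem 4.1(1)

**Step 1: (Local minima)** Divide $\mathbb T^d$ into $n\le C\epsilon^{-d/s}$ congruent closed cubes $Q$ of side at most $c\epsilon^{1/s}$. In each cube choose a tensor grid of $J=\lceil s\rceil^d$ interior points, at the same relative positions. Let $\mathcal Eu\in[-1,1]^{nJ}$ list the values of $u\in K_s$ at all these points.

For $z\in[-1,1]^{nJ}$, let $I_Qz$ be the tensor polynomial interpolant of the entries belonging to $Q$. Taylor's theorem gives $|u-I_Q\mathcal Eu|\le\epsilon$ on $Q$. Define
$$
a_Q(z,x)=\min_{y\in Q}\Big\{I_Qz(y)+\frac{\operatorname{dist}(x,y)^2}{2t}\Big\},\qquad a(z,x)=\min_Qa_Q(z,x).
$$
Each $a_Q$ is continuous, depends on only $J$ entries of $z$, and is $C$-Lipschitz in those entries. Moreover $|a(\mathcal Eu,x)-\mathcal S_tu(x)|\le\epsilon$, so $|a(\mathcal Eu,x)|\le3/2$.

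**Step 2: (Combining the cubes)** Let $T_D$ be the Chebyshev polynomial of degree $D$, and put
$$
P(w)=\frac{T_D(1+2/n-2w)}{T_D(1+2/n)}.
$$
Since $T_D(1+2/n)\ge\frac12(1+2/\sqrt n)^D$, some $D\le C\sqrt n\log(1/\epsilon)$ gives
$$
P(0)=1,\qquad|P|\le1\ \text{ on }[0,1],\qquad|P|\le\epsilon\ \text{ on }[1/n,1].
$$
Let $\chi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[\epsilon,\infty)$, and be affine in between. Set
$$
\Phi(z,x)=-2+\int_{-2}^2P\Big(\frac1n\sum_Q\chi\big(a_Q(z,x)-\lambda\big)\Big)\,d\lambda .
$$
The integrand equals $1$ for $\lambda\le a-\epsilon$. Its modulus is at most $\epsilon$ for $\lambda\ge a$, and at most $1$ everywhere. Hence $|\Phi-a|\le6\epsilon$ at $z=\mathcal Eu$.

**Step 3: (A polynomial surrogate)** Replace each function $z\mapsto\chi(a_Q(z,x)-\lambda)$ by its tensor Bernstein polynomial in its $J$ variables. These polynomials take values in $[0,1]$, and their coefficients are continuous in $(x,\lambda)$. The functions being approximated are $C/\epsilon$-Lipschitz, so some degree $D'\le\epsilon^{-C}$ in each variable gives error at most $\epsilon/D^2$. Markov's inequality gives $|P'|\le2D^2$ on $[0,1]$. The replacement therefore changes $\Phi$ by at most $8\epsilon$.

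The result has the form $\sum_{\alpha\in\Lambda}z^\alpha\tau_\alpha(x)$ with continuous $\tau_\alpha$. Here $\Lambda$ consists of the multi-indices with at most $JD$ nonzero entries, each at most $DD'$. This set is downward closed, and
$$
\log|\Lambda|\le JD\log(1+nJDD')\le C\epsilon^{-d/(2s)}\log^2(1/\epsilon).
$$
This proves the assertion for (3.4).

**Step 4: (Gaussian kernels and one hidden layer)** We use a flat limit, as in [7]. The evaluation points are distinct, so $\mathcal E$ maps $C^s$ onto $\mathbb R^{nJ}$. We can thus fix $\delta>0$ so small that, for every $\beta\in\Lambda$, we have $\delta\beta=\mathcal Eu_\beta$ for some $u_\beta\in K_s$. Uniformly on $[-1,1]^{nJ}$,
$$
z^\alpha=\lim_{\gamma\downarrow0}\ e^{-\gamma|z|^2}\prod_i\Big(\frac{e^{2\gamma\delta z_i}-1}{2\gamma\delta}\Big)^{\alpha_i}.
$$
The expression under the limit is a linear combination of the Gaussians $e^{-\gamma|z-\delta\beta|^2}$ with $\beta\le\alpha$. Since $\Lambda$ is finite and downward closed, one sufficiently small $\gamma$ gives a surrogate (3.3) with $|\Lambda|$ centres and additional error at most $\epsilon$. Omitting the factor $e^{-\gamma|z|^2}$ gives a surrogate (3.5) with $|\Lambda|$ exponential units. ∎

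### B.2. Proof of Theorem 4.1(2)

Let $Y$ be a uniform grid in $\mathbb T^d$ with spacing comparable to a sufficiently small multiple of $\epsilon^{1/\min(s,1)}$. Fix an output point $x$, and put
$$
a_y=u(y)+\frac{\operatorname{dist}(x,y)^2}{2t},\qquad a=\min_{y\in Y}a_y .
$$
For $u\in K_s$ we have $|a-\mathcal S_tu(x)|\le\epsilon$ and $a\in[-1,2]$. With $\lambda_l=-1+l\epsilon$, define
$$
\Psi_x(u)=-1+\sum_{l=1}^{\lceil3/\epsilon\rceil}\Big(\epsilon-\sum_{y\in Y}(\lambda_l-a_y)_+\Big)_+ .
$$
This is a ReLU network with two hidden layers in the values $(u(y))_{y\in Y}$, and it has $O(|Y|/\epsilon)$ nonzero weights.

The $l$th summand lies in $[0,\epsilon]$. It equals $\epsilon$ if $a\ge\lambda_l$ and vanishes if $a\le\lambda_{l-1}$. Hence $|\Psi_x(u)-a|\le\epsilon$.

Run these networks in parallel for $x$ in a uniform grid of spacing comparable to $\epsilon$, and decode by piecewise multilinear interpolation. Since $\mathcal S_tu$ is $C$-Lipschitz, the uniform error is at most $C\epsilon$. The total number of nonzero weights is at most $C\epsilon^{-d-1-d/\min(s,1)}$. ∎
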